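# The Information Capacity of Forward-Only Calibration for Sparse Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse zeroth-order (ZO) fine-tuning needs a mask that captures much of the gradient energy. Recent methods build this mask from forward passes that inspect weights and activations, so black-box lower bounds do not apply to them. We bound what any such procedure can learn in the worst case. For every direction $\theta\in\mathbb R^n$, we construct a random linear network of width $2n$ and depth $D$ whose backward signal at the trained layer is parallel to $\theta$. Consider an algorithm that makes $p\le (D-2)/2$ forward passes, computes arbitrarily at each layer, and carries $S$ bits between layers. Under **every** prior on at most $2^n$ directions, it learns only $O(1+pS/n)$ bits about $\theta$. Directional derivatives attain this bound up to a constant when $D\le n$, $S\gtrsim n\log n$ and $pS\le n^2$.

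As a consequence, we determine the best worst-case energy capture at mask density $r$ when the gradient is supported on $rn$ unknown rows. For linear networks with polynomially bounded scales and $S\gtrsim n\log^2(nD)$, it is $\min\{1,\rho_{\rm act}+pS/(rn^2)\}$ up to logarithmic factors. Here $\rho_{\rm act}$ is the capture obtained from activation norms alone.

## 1 Introduction

ZO optimization fine-tunes large models with the memory needed for inference (Malladi et al., 2023). Its variance grows with the number of perturbed weights, so sparse variants perturb only a selected subset. WIS-MeZO (Wen et al., 2026) selects this subset without backpropagation, using the Wanda weight–activation score (Sun et al., 2024). Wen et al. measure a mask by the fraction of gradient energy it captures, and they show that this fraction governs estimator alignment and their convergence bound.

Their analysis addresses one of the two factors in the gradient. The per-example gradient of a linear layer is $\delta x^\top$, where $x$ is the input activation and $\delta$ is the backward signal. Under a sub-Gaussian assumption, $O(\log n)$ observations determine the energies of the $n$ input features. Nothing is inferred about $\delta$. Every row receives the same budget, and the guarantee is relative to an oracle with the same restriction. If $\delta$ is concentrated on a few rows, an unrestricted mask of density $r$ can capture $1/r$ times more energy than that oracle.

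Could a better forward calibration find those rows? It reads every weight that determines $\delta$, so lower bounds for loss queries say nothing about it. A lower bound for estimating a *generic* gradient would not settle the question either. Sparse methods are designed for structured gradients, which form a set of measure zero and really are easier to recover.

We answer the question with a bound that holds for all such structures at once. In the worst case, a forward pass that carries $S$ bits between layers reveals only $O(1+S/n)$ bits about the direction of $\delta$. When the state is one activation vector, this is the size of one number, which is what a ZO method already obtains from the loss.

We prove the following results. They concern linear networks, and the number of passes is a fraction of the depth. A restriction on passes is necessary, because $D$ passes can simulate backpropagation.

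- **Capacity of Forward-Only Access.** Any direction $\theta$ can be planted as the backward signal of a network so that $p\le(D-2)/2$ passes reveal $O(1+pS/n)$ bits about it. The algorithm and the prior are arbitrary, provided that the prior has at most $2^n$ atoms (Theorem 5.3). The bound is attained up to a constant in the range given in Theorem 5.4.

- **Optimal Energy Capture.** There are networks in which a mask of density $r$ captures all the gradient energy, while forward-only calibration with $n+pS=o(rn^2)$ captures at most $\rho_{\rm act}+o(1)$ in expectation. For networks with polynomially bounded scales and $S\gtrsim n\log^2(nD)$, a probing algorithm matches the whole trade-off up to logarithmic factors (Theorem 5.5).

- **Alignment on a Known Support.** Even when a perfect mask of $rn$ rows is supplied, the expected squared cosine of a forward-only gradient estimate is $O((n+pS)/(rn^2))$ in the worst case (Theorem 5.6).

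These are worst-case scaling results with unoptimized constants. They do not assert that a particular pretrained model is hard to calibrate.

## 2 Related Work

Sparse ZO methods select coordinates by weight magnitude (Liu et al., 2025), pre-training sensitivity (Guo et al., 2025), or weight–activation saliency (Wen et al., 2026). AGZO (Lin et al., 2026) and ZO-Act (Dong et al., 2026) use activations to select subspaces, and Singhal et al. (2023) also use the next layer's weights to guess the gradient. ZORO (Cai et al., 2022) and GraCe (Qiu and Tong, 2024) recover sparse gradients from loss differences. Our algorithm is a simple instance of that approach, and our contribution is the lower bound that it matches.

The closest lower bounds in optimization and linear algebra restrict how the input is accessed. They allow function values (Duchi et al., 2015; Xia and Yuan, 2026), linear measurements (Price and Woodruff, 2013), or matrix–vector products without the transpose (Dereziński et al., 2026; Halikias et al., 2026). We allow arbitrary functions of each layer's weights, which places the problem in communication complexity. The nearest results there concern pointer chasing (Nisan and Wigderson, 1993; Mao et al., 2024) and exact matrix chains over $\mathbb F_2$ (Langberg et al., 2019). They bound the cost of computing the answer, whereas we bound the information revealed about an arbitrarily planted answer.

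Several ideas in the proof have earlier sources. Refining a transcript until its posterior is regular follows density restoration (Göös et al., 2017; Mao et al., 2024) and entropy-efficient measure decompositions (Eldan, 2020). The randomization of a matrix product is due to Kilian (1988). Klartag and Regev (2011) used sampling by random subspaces in communication complexity, and Brakerski et al. (2010) used random subspaces to resist leakage.

## 3 Preliminaries

### 3.1 Gradient Energy Capture

The trained layer computes $y_0=\mathbf Wx$ with $\mathbf W\in\mathbb R^{n\times n}$ and $n\ge2$. It is followed by a *stack* of $D$ linear layers $y_j=A_j^\top y_{j-1}$ of width $N=2n$, and the loss is $f=\langle b,y_D\rangle$. The backward signals and the gradient are
$$\delta_D=b,\qquad \delta_{j-1}=A_j\delta_j,\qquad \mathbf G=\nabla_{\mathbf W}f=\delta_0x^\top .$$
Since $y=\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)$, lower bounds for stacks also hold for ReLU networks.

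Let $v_j=\mathbb E[x_j^2]$, and assume that these are finite and not all zero. The energy capture ratio of a mask $\mathbf M\in\{0,1\}^{n\times n}$, as defined by Wen et al. (2026), is
$$\rho(\mathbf M)=\frac{\mathbb E_x\|\mathbf M\odot\mathbf G\|_F^2}{\mathbb E_x\|\mathbf G\|_F^2}
=\sum_i\frac{\delta_{0,i}^2}{\|\delta_0\|^2}\,w_i,\qquad w_i=\frac{\sum_j\mathbf M_{i,j}v_j}{\sum_jv_j}.\tag{1}$$
For an integer $1\le m\le n$, a mask has *density* $r=m/n$ if it has at most $rn^2$ ones, allocated among the rows in any way.

Let $\rho_{\rm act}$ be the share of $\sum_jv_j$ held by its $m$ largest terms. Selecting those columns in every row captures exactly $\rho_{\rm act}$. This mask is the row-wise oracle of Wen et al. For isotropic activations, $\rho_{\rm act}=r$.

### 3.2 Forward-Only Algorithms

A *$(p,S)$ forward-only algorithm* makes $p\ge1$ passes, each of which visits layers $0,1,\dots,D$ in order. At each visit, the layer sends a message of $S$ bits. The message may be any measurable function of

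- that layer's weights,
- all earlier messages, and
- the data distribution, the vector $b$, and a shared random seed.

The sequence of messages is the *transcript* $\Pi$. The output may depend on $\mathbf W$, the data distribution, and the *view* $\mathcal V=(\text{seed},b,A_1,\Pi)$.

Computation and storage within a layer are unlimited. The model therefore includes weight-based scores, activation statistics, forward-mode derivatives, in-place ZO updates, and recalibration. A pass with $B$ activation vectors in $w$-bit arithmetic has $S=O(Bnw)$. Passes that do not depend on one another can be merged into one pass with a larger $S$.

Throughout, $c$ and $C$ denote positive absolute constants. For $p<h$, where $h=D-2$, we write
$$\Lambda=1+\frac{pS}{n}\cdot\frac{h}{h-p}.$$
In particular, $\Lambda\le1+2pS/n$ when $p\le h/2$.

## 4 Methodology

We describe the networks used in the lower bound, and then the calibration procedure that matches it.

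### 4.1 Planting a Backward Signal

Fix a unit vector $\theta\in\mathbb R^n$ and put $q=n+1$. The random stack $\mathcal N(\theta)$ is drawn as follows, with fresh randomness at each step.

1. Draw $O$ from Haar measure on $\mathrm O(N)$, and let $A_1$ consist of its first $n$ rows.
2. Let $E=O^\top(\mathbb R\theta\oplus\mathbb R^n)$, a subspace of dimension $q$. Draw $z$ uniformly from its unit sphere.
3. Draw $A_3,\dots,A_D$ from Haar measure on $\mathrm{SO}(N)$, and draw $b$ uniformly from the unit sphere. This determines $\delta_2=A_3\cdots A_Db$.
4. Draw $R\sim\chi_q$ and a standard Gaussian matrix $Z\in\mathbb R^{N\times N}$. Set
$$A_2=N^{-1/2}\big[Rz\delta_2^\top+Z(I-\delta_2\delta_2^\top)\big].$$

Then $\delta_1=Rz/\sqrt N$, and $Rz$ is a standard Gaussian vector in $E$. Hence
$$\delta_0=t\,\theta,\qquad t\text{ Gaussian with mean }0\text{ and variance }1/N.$$
The matrix $\mathbf W$ and the data distribution are arbitrary and fixed. Since $\delta_0$ does not depend on the example, the input–error dependence assumption of Wen et al. holds with its best constants.

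### 4.2 Calibration by Probing

Call a stack *regular* if $\|b\|\le1$, $\|\delta_0\|\ge n^{-2}$, and $\|A_i\cdots A_j\|\le n$ for all $i\le j$. For every $\theta$, the stack $\mathcal N(\theta)$ is regular with probability $1-O(1/n)$. Indeed, $\|A_2\|\le8$ with exponentially high probability, and $\Pr(|t|<n^{-2})=O(n^{-3/2})$.

A *probe* sends a vector $u\in[-1,1]^n$ through the stack in place of $y_0$ and returns $\langle u,\delta_0\rangle$. This is the directional derivative of $f$ along $ux^\top/\|x\|^2$. In a regular stack, each rounding error is amplified by a factor of at most $n$. Words of $O(\log(nD))$ bits therefore give total error at most $\eta=n^{-10}$. A $(p,S)$ algorithm can thus make
$$Q=p\left\lfloor \frac{S}{Cn\log(nD)}\right\rfloor$$
probes.

We combine probes with CountSketch (Charikar et al., 2004). For any $k\ge1$, it uses $O(k\log n)$ random measurement vectors with entries in $\{0,\pm1\}$. Given measurements of a fixed $k$-sparse vector with errors at most $\eta$, it recovers every coordinate to within $\eta$ with probability at least $1-1/n$.

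**Algorithm 1 (Probed Row Selection).**

1. Set $s=\lfloor cQ/\log n\rfloor$. Keep each row independently with probability $\alpha=\min\{1,s/m\}$.
2. Use probes to apply CountSketch, with $k=2s+1$, to the restriction of $\delta_0$ to the kept rows.
3. Select in full the rows whose estimates exceed $\eta$ in magnitude, keeping at most $m$ of them.

## 5 Theoretical Analysis

We first bound the information in the view, and then derive the consequences for masks and gradient estimates. All proofs are in Appendix A.

### 5.1 Information Analysis

The first lemma controls two moments of a backward signal when the layers are independent.

**Lemma 5.1 (Flat Posterior).** *Let $q\ge3$. Suppose that players $1,\dots,h$ hold independent Haar matrices $B_1,\dots,B_h\in\mathrm{SO}(q)$, and that one further player holds an independent input $Y$. Let $u=B_1\cdots B_he$ for a fixed unit vector $e$. Consider a deterministic protocol with $p<h$ rounds. In each round, the further player and then players $1,\dots,h$ broadcast $S$ bits each.*

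*The transcript can be extended by random bits to a countably valued $\widetilde\Pi$, given which $Y$ and $u$ are independent, such that $I(Y;\widetilde\Pi)\le pS$ and*
$$\operatorname{Cov}(u\mid\widetilde\Pi)\preceq\frac{32}{q-1}I,\qquad
\mathbb E\big\|\mathbb E[u\mid\widetilde\Pi]\big\|^2\le\frac{256\,pS}{(q-1)^2}\cdot\frac h{h-p}.$$

Moments do not bound information, because a transcript could reveal a long hash of $u$ without changing them. The Gaussian layer $A_2$ rules this out for $z$. Write $\sigma_E$ for the uniform probability measure on the unit sphere of $E$.

**Lemma 5.2 (Information Within the Planted Subspace).** *Run a $(p,S)$ algorithm with $p<h$ on $\mathcal N(\theta)$. Let $\varphi$ be a function from the unit sphere of $E$ to $[0,n]$ with $\int e^{\varphi}d\sigma_E\le2$. It may be chosen as a function of $\theta$, $O$ and $\mathcal V$. Then $\mathbb E\,\varphi(z)\le C\Lambda$.*

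Lemma 5.2 concerns the position of $z$ inside $E$, whereas $\theta$ is encoded in $E$ itself. The main theorem connects the two. Suppose that a transcript were far more likely under $\theta$ than under a reference model. By Lemma 5.2, a very small subset of the sphere in $\mathbb R^N$ would then cover a comparatively large part of the sphere in $E$. The Busemann–Straus inequality shows that each bit of this discrepancy costs about $n$ bits of communication about $E$.

**Theorem 5.3 (Capacity of Forward-Only Access).** *Fix a $(p,S)$ forward-only algorithm with $p<h$, and let $P_\theta$ be the law of its view on $\mathcal N(\theta)$.*

*(a) There is a law $P_0$ such that, for every unit vector $\theta$, every event $\mathcal E$ and every $0<k\le n$,*
$$P_\theta(\mathcal E)\le2^kP_0(\mathcal E)+\frac{C\Lambda}{k}.$$

*(b) If $\theta$ is drawn from any distribution on at most $2^n$ unit vectors, then*
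$$I(\theta;\mathcal V)\le C\Lambda .$$

The algorithm may be tailored to the prior. Knowledge about $\theta$ obtained beforehand, for example from pre-training, therefore does not increase the bound on what calibration adds.

**Theorem 5.4 (Attainability).** *Suppose that $n\ge C$, $3\le D\le n$ and $S\ge Cn\log n$. There are a prior on at most $2^n$ unit vectors and a $(p,S)$ algorithm, using only probes, for which*
$$I(\theta;\mathcal V)\ge c\min\{n,\,pS/n\}.$$

The condition on passes in Theorem 5.3 is also nearly sharp. With $D$ passes and $S=O(n\log(nD))$, layer $D-t+1$ can send $\delta_{D-t}$ in pass $t$. On a regular stack, this reveals $\delta_0$ to polynomial accuracy.

### 5.2 Energy Analysis

Let $\rho_{\rm fwd}$ be the supremum, over $(p,S)$ algorithms that output a mask of density $r=m/n$, of the worst-case value of $\mathbb E\rho(\mathbf M)$. The worst case is over regular stacks in which $\delta_0$ has at most $m$ nonzero entries. On each such stack, one backward pass finds a mask with $\rho=1$.

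**Theorem 5.5 (Optimal Energy Capture).**

*(a) Let $p<h$, and let $\theta$ be the normalized indicator of a uniformly random set of $m$ rows. On $\mathcal N(\theta)$, every density-$r$ mask produced by a $(p,S)$ algorithm satisfies*
$$\mathbb E\rho(\mathbf M)\le\Big(\sqrt{\rho_{\rm act}}+C\sqrt{\Lambda/m}\Big)^2 .$$

*(b) If $n\ge C$, $p\le h/2$ and $S\ge Cn\log^2(nD)$, then*
$$c\min\Big\{1,\ \rho_{\rm act}+\frac{pS}{rn^2\log^2(nD)}\Big\}\ \le\ \rho_{\rm fwd}\ \le\ C\min\Big\{1,\ \rho_{\rm act}+\frac{pS}{rn^2}\Big\}.$$

Part (a) has leading constant one. For small budgets, the row-wise oracle of Wen et al. is therefore the worst-case ceiling for *all* forward-only scores. To exceed it by a fixed additive amount, the total traffic $pS$ between adjacent layers must be at least of the order of $rn^2$, the number of weights in the mask.

### 5.3 Alignment Analysis

The same threshold appears when the mask is already known.

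**Theorem 5.6 (Alignment on a Known Support).** *Let $p<h$, and fix an example $x\ne0$. Let $\theta$ have independent uniform entries $\pm m^{-1/2}$ on $m$ known rows and vanish elsewhere. On $\mathcal N(\theta)$, every estimate $\hat{\mathbf G}$ produced by a $(p,S)$ algorithm satisfies*
$$\mathbb E\cos^2(\hat{\mathbf G},\mathbf G)\le C\Lambda/m .$$
*Conversely, if $n\ge C$ and $Q\ge1$, probes attain $\mathbb E\cos^2(\hat{\mathbf G},\mathbf G)\ge\frac12\min\{1,Q/m\}$ on every regular stack whose $\delta_0$ is supported on these rows.*

## 6 Conclusion

The two factors of a layer's gradient behave very differently under forward calibration. Activation energies can be estimated from few examples. In the worst case, and while the number of passes is at most about half the depth, the backward signal is revealed at a rate of about one number per carried vector. This rate does not depend on the prior, and it determines the optimal energy capture for row-sparse gradients up to logarithmic factors. A guarantee that beats this trade-off must use assumptions on the layers above the trained one. Assumptions on the direction of the backward signal alone cannot increase the rate.

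## Appendix A Proofs

### A.1 Notation and Standard Inequalities

Divergences and mutual information are measured in nats. We write $\gamma$ for standard Gaussian measure in the relevant dimension, and $\sigma$ for the uniform probability measure on the unit sphere of $\mathbb R^N$. We use four known facts.

**(F1) Donsker–Varadhan inequality.** For bounded $g$, $\ \mathbb E_P\,g\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^{g}$.

**(F2) Gaussian Brascamp–Lieb inequality.** Let $Y$ be a random matrix, and let $\omega$ be a finite measure on unit vectors with $\int yy^\top d\omega\preceq I$. Then
$$\int\mathrm{KL}(Yy\,\|\,\gamma)\,d\omega(y)\le\mathrm{KL}(Y\,\|\,\gamma).$$
For a finite decomposition of the identity, this is the entropic form (Carlen and Cordero-Erausquin, 2009) of the inequality of Ball (1989) and Barthe (1998). For general $\omega$, truncate the integrand, apply Carathéodory's theorem, and add terms to complete the identity.

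**(F3) Busemann–Straus inequality.** Let $E$ be a uniformly random $q$-dimensional subspace of $\mathbb R^N$, and let $X$ be a Borel subset of the unit sphere. Then
$$\mathbb E\big[\sigma_E(X\cap E)^N\big]\le\sigma(X)^q .$$
To obtain this form, let $\kappa_d$ be the volume of the unit ball in $\mathbb R^d$. Every bounded Borel set $K$ satisfies $\mathbb E\,(\mathrm{vol}_q(K\cap E)/\kappa_q)^N\le(\mathrm{vol}_N(K)/\kappa_N)^q$. This is due to Busemann and Straus (1960) and Grinberg (1991) for convex bodies, and Dann et al. (2016) prove a version for bounded integrable functions. Take $K=\{tx:0\le t\le1,\ x\in X\}$.

**(F4) Gaussian norm bound.** A standard Gaussian matrix with at most $N$ rows and columns has operator norm at most $4\sqrt N$ with probability at least $1-e^{-2N}$.

### A.2 The Entropy Cost of a Posterior Mean

For a law $\nu$ on $\mathrm{SO}(q)$ with bounded density, define
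$$\bar B=\mathbb E_\nu B,\qquad\Gamma=I-\bar B^\top\bar B,\qquad\Phi(\nu)=-\ln\det\Gamma .$$
Then $v^\top\Gamma v=\mathbb E_\nu\|(B-\bar B)v\|^2>0$ for $v\neq0$. Also $\Phi\ge\|\bar B\|_F^2$, and $\Phi$ is a convex function of $\bar B$.

**Lemma A.1.** $\ \mathrm{KL}(\nu\|\mathrm{Haar})\ge\frac{q-1}{4}\Phi(\nu)$.

*Proof.* Put $\psi(s)=-\ln(1-s^2)$, which is convex and increasing on $[0,1)$. First let $P$ be a law on the unit sphere of $\mathbb R^d$, $d\ge2$, with mean $se$, where $\|e\|=1$ and $0\le s<1$. The function
$$g(x)=\Big(\frac{\sqrt{1-s^2}}{1-s\langle e,x\rangle}\Big)^{d-1}$$
has integral one under the uniform law. This follows by substituting $t'=(t-s)/(1-st)$ in $\int_{-1}^1(1-t'^2)^{(d-3)/2}dt'$. By (F1) and Jensen's inequality,
$$\mathrm{KL}(P\|\mathrm{uniform})\ge\mathbb E_P\ln g\ge\tfrac{d-1}2\psi(s).\tag{2}$$

Now let $s_1\ge\dots\ge s_q$ be the singular values of $\bar B$, with right singular vectors $e_1,\dots,e_q$. Fix $i<q$. Under Haar measure, $Be_i$ given $Be_1,\dots,Be_{i-1}$ is uniform on the sphere of a subspace of dimension $q-i+1$. Under $\nu$, its conditional mean has expected norm at least $s_i$. The chain rule, (2), and Jensen's inequality give
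$$\mathrm{KL}(\nu\|\mathrm{Haar})\ge\sum_{i=1}^q\frac{q-i}2\psi(s_i)\ge\frac{q-1}4\sum_{i=1}^q\psi(s_i).$$
The last step is Chebyshev's sum inequality. $\square$

### A.3 Proof of Lemma 5.1

Let $\lambda=16/(q-1)$. Call $\nu$ *flat* if
$$\operatorname{Var}_\nu(a^\top Bv)\le\lambda\,(v^\top\Gamma v+1/h)\quad\text{for all unit vectors }a,v.\tag{3}$$
Haar measure is flat.

**Step 1: extending the transcript.** After each original message, the player holding $B=B_j$ repeats the following operation until the public posterior $\nu$ of $B$ is flat. It takes the first pair $(a,v)$ that violates (3) in a fixed countable dense list, and sets $X=a^\top(B-\bar B)v\in[-2,2]$. It then broadcasts a sign $\varepsilon$ with
$$\Pr(\varepsilon\mid B)=\tfrac12(1+\varepsilon X/2).$$
The original messages ignore these signs.

The probability of any finite transcript, given the inputs, is a product with one factor for each player. Hence the inputs remain independent given the transcript. A player's posterior changes only when that player speaks, and it always has bounded density. In particular, the chain rule gives $I(Y;\widetilde\Pi)\le pS$.

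To control the extension, consider
$$\Psi(\nu)=\mathrm{KL}(\nu\|\mathrm{Haar})-\tfrac{q-1}8\Phi(\nu)\ \ge\ \tfrac{q-1}8\|\bar B\|_F^2,$$
where the inequality follows from Lemma A.1. An original message raises the expected divergence by at most $S$. By convexity, it does not lower the expected value of $\Phi$. It therefore raises $\mathbb E\Psi$ by at most $S$.

For an added sign, let $\tau=\mathbb E_\nu X^2$. The sign is uniform, and the new posterior is $(1+\varepsilon X/2)\,d\nu$. The expected increase in divergence is the expected divergence of this posterior from $\nu$. That is at most their $\chi^2$ divergence, which equals $\tau/4$.

The new mean is $\bar B+\varepsilon\Xi$, where $\Xi=\frac12\mathbb E_\nu[X(B-\bar B)]$ and $a^\top\Xi v=\tau/2$. The new $\Gamma$ has expectation $\Gamma-\Xi^\top\Xi$. By convexity of $-\ln\det$, the expected increase in $\Phi$ is at least
$$\operatorname{tr}(\Gamma^{-1}\Xi^\top\Xi)\ge\frac{\|\Xi v\|^2}{v^\top\Gamma v}\ge\frac{\tau^2}{4\,v^\top\Gamma v}\ge\frac{\lambda\tau}4 .$$
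Each sign therefore changes $\Psi$ in expectation by at most $\tau/4-\tau/2\le-\lambda/(4h)$.

Since $\Psi\ge0$, the repetition stops almost surely. By Fatou's lemma it does not increase $\mathbb E\Psi$. Let a superscript $t$ denote conditioning on the extended transcript after $t$ rounds. All posteriors are then flat, and
$$\beta_j^t:=\mathbb E\|\bar B_j^t\|_F^2\le\frac{8pS}{q-1}.\tag{4}$$

**Step 2: the covariance.** Put $u_h=e$ and $u_{j-1}=B_ju_j$, so that $u=u_0$. Let $\mu_j^t$ and $C_j^t$ be the posterior mean and covariance of $u_j$. We omit $t$ in this step. Conditional independence gives $\mu_{j-1}=\bar B_j\mu_j$ and
$$C_{j-1}=\operatorname{Cov}(B_j\mu_j)+\mathbb E[B_jC_jB_j^\top],$$
where the right side is taken under the posterior of $B_j$. By (3),
$$\|C_{j-1}\|\le\|C_j\|+\lambda\big(\|\mu_j\|^2-\|\mu_{j-1}\|^2+1/h\big).$$
Summing from $C_h=0$ gives $C_j^t\preceq2\lambda I$ for all $j$ and $t$.

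**Step 3: the mean.** Define
$$a_j^t=\mathbb E\|\mu_j^t\|^2,\qquad \zeta_j^t=\mathbb E\operatorname{tr}\big(\bar B_j^tC_j^t(\bar B_j^t)^\top\big)\in[0,\,2\lambda\beta_j^t].$$
Then $\mathbb E\|\bar B_j^tu_j\|^2=a_{j-1}^t+\zeta_j^t$.

Condition on the extended transcript just before player $j$ speaks in round $t+1$. Because of the speaking order, players $j,\dots,h$ still have their round-$t$ posteriors. The increment $\Delta=\bar B_j^{t+1}-\bar B_j^t$ has conditional mean zero and is conditionally independent of $u_j$. Therefore
$$\begin{aligned}
\mathbb E\|\bar B_j^{t+1}u_j\|^2-\mathbb E\|\bar B_j^tu_j\|^2
&=\mathbb E\|\Delta\mu_j^t\|^2+\mathbb E\operatorname{tr}(\Delta C_j^t\Delta^\top)\\
&\le(a_j^t-a_{j-1}^t)+2\lambda(\beta_j^{t+1}-\beta_j^t).
\end{aligned}$$
For the first term, we used Jensen's inequality and the orthogonality of $B_j$:
$$\mathbb E\|\Delta\mu_j^t\|^2\le\mathbb E\|(B_j-\bar B_j^t)\mu_j^t\|^2=a_j^t-a_{j-1}^t .$$

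Set $\xi_j^t=2\lambda\beta_j^t-\zeta_j^t$. By (4), $\xi_j^t\in[0,\kappa]$ with $\kappa=256pS/(q-1)^2$. The inequality above becomes
$$a_{j-1}^{t+1}\le a_j^t+\xi_j^{t+1}-\xi_j^t .$$
Since $a_j^0=0$ for $j<h$, iteration gives
$$a_i^p\le\sum_{t=0}^{p-1}\big(\xi_{i+p-t}^{t+1}-\xi_{i+p-t}^t\big),\qquad0\le i<h-p .$$

Sum these inequalities over $i$. For each fixed lower index $j=i+p-t$, the values of $t$ that occur form an interval. The corresponding terms telescope to at most $\kappa$. Hence $\sum_{i<h-p}a_i^p\le h\kappa$.

Finally, $a_0^p\le a_i^p$ because each $\bar B_j^p$ is a contraction. Thus $a_0^p\le\kappa h/(h-p)$. $\square$

### A.4 Proof of Lemma 5.2

Fix $\theta$, $O$ and the seed.

**Step 1: exposing independent inputs.** Let the columns of $V$ and $V_\perp$ be orthonormal bases of $E$ and $E^\perp$. Put $g=RV^\top z$, a standard Gaussian vector in $\mathbb R^q$. Split $A_2$ into
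$$Y=\sqrt N\,V^\top A_2=g\delta_2^\top+V^\top Z(I-\delta_2\delta_2^\top),\qquad
Y_\perp=\sqrt N\,V_\perp^\top A_2=V_\perp^\top Z(I-\delta_2\delta_2^\top).$$
Then $Y$ is a standard Gaussian $q\times N$ matrix, independent of $(Y_\perp,A_3,\dots,A_D,b)$, and $g=Y\delta_2$.

The kernel $F$ of $Y_\perp$ has dimension $q$ almost surely, and it contains $\delta_2$. The pair $(Y_\perp,\delta_2)$ has the same law as $(Y_\perp U^\top,U\delta_2)$ for every orthogonal $U$. Given $Y_\perp$, the vector $\delta_2$ is therefore uniform on the sphere of $F$. Since $b$ was uniform, $A_3,\dots,A_D$ are independent of $(Y_\perp,\delta_2)$, and $b=(A_3\cdots A_D)^\top\delta_2$.

We realize this conditional law as follows. Fix a unit vector $e\in F$. Draw $B_1,\dots,B_h$ from Haar measure on $\mathrm{SO}(F)$, and extend them by the identity on $F^\perp$. Independently, draw $U_1,\dots,U_h$ from Haar measure on $\mathrm{SO}(N)$. With $U_0=I$, set
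$$A_{j+2}=U_{j-1}B_jU_j^\top,\qquad b=U_he .$$
Given the $B_j$, the matrices $A_3,\dots,A_D$ are independent and Haar distributed. Moreover, $\delta_2=B_1\cdots B_he$ is uniform on the sphere of $F$. This is the required law.

Now fix $Y_\perp$ and the $U_j$ as well. Layers $0$ and $1$ have no remaining private input. Layer $2$ holds $Y$, and layer $j+2$ holds $B_j$. Lemma 5.1 applies with $u=\delta_2$ and $q-1=n$.

**Step 2: from moments to information.** Condition on $\widetilde\Pi$, which fixes $\varphi$. Regard $\varphi$ as a function of $g$ through $z=Vg/\|g\|$, so that $\int e^\varphi d\gamma\le2$.

Let $\mu=\mathbb E[u\mid\widetilde\Pi]$, and let $e'$ be a unit vector with $\mu\in\mathbb Re'$. Write
$$u=ae'+\sqrt{1-a^2}\,y,\qquad w=Ye',\qquad g=aw+\sqrt{1-a^2}\,Yy,$$
where $y\perp e'$ is a unit vector. The covariance bound in Lemma 5.1 gives
$$\mathbb E[a^2\mid\widetilde\Pi]\le\|\mu\|^2+\frac{32}n,\qquad
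\mathbb E\big[\mathbf 1_{\{a^2\le1/2\}}\,yy^\top\mid\widetilde\Pi\big]\preceq\frac{64}nI.\tag{5}$$

Call $(u,w)$ *good* if $a^2\le1/2$ and $\|w\|\le4\sqrt N$. Fix a good pair, and let $\gamma'$ be the Gaussian law with mean $aw$ and covariance $(1-a^2)I_q$. A Gaussian integral gives
$$\ln\int\Big(\frac{d\gamma'}{d\gamma}\Big)^2d\gamma=-\frac q2\ln(1-a^4)+\frac{a^2\|w\|^2}{1+a^2}\le17Na^2 .$$
By the Cauchy–Schwarz inequality, $2\ln\int e^{\varphi/2}d\gamma'\le\ln2+17Na^2$.

For a fixed unit vector $y\perp e'$, let $K(y,w)$ be the divergence from $\gamma$ of the law of $Yy$ given $(\widetilde\Pi,w)$. Recall that $Y$ and $u$ are independent given $\widetilde\Pi$. Applying (F1) to $\varphi/2$ yields
$$\mathbb E[\varphi(g)\mid\widetilde\Pi,u,w]\le2K(y,w)+\ln2+17Na^2 .\tag{6}$$

For each $w$, apply (F2) and (5) to the restriction of $Y$ to the orthogonal complement of $e'$. Then average over $w$ and $\widetilde\Pi$, using the chain rule. This gives
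$$\mathbb E\big[\mathbf 1_{\{a^2\le1/2\}}K(y,w)\big]\le\frac{64}n\,I(Y;\widetilde\Pi)\le\frac{64pS}n .$$

By Markov's inequality and (F4), the pair $(u,w)$ fails to be good with probability at most $2\mathbb Ea^2+e^{-2N}$. On that event we use $\varphi\le n$. Together with (6), we obtain
$$\mathbb E\varphi\le\frac{128pS}n+\ln2+(17N+2n)\,\mathbb Ea^2+ne^{-2N}.$$
Lemma 5.1 and (5) give $n\,\mathbb Ea^2\le256\Lambda$, which completes the proof. $\square$

### A.5 Proof of Theorem 5.3

We prove both parts with $O$ added to the view, which is a stronger statement. Let $P_0$ be the law obtained from the construction in Section 4.1 when $z$ is instead drawn from $\sigma$, independently of $O$. This law does not involve $\theta$. Let $\ell=\log_2(dP_\theta/dP_0)$. We will show that
$$\mathbb E_{P_\theta}\min\{\ell_+,n\}\le C\Lambda.\tag{7}$$

**Step 1: the likelihood ratio.** The seed and $b$ are independent of $(O,z)$ and have the same law in both models, so we condition on them.

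For a transcript $\pi$, let $\chi_\pi(O)\in\{0,1\}$ indicate that the messages of layers $0$ and $1$ in $\pi$ are those that the algorithm prescribes. Let $L_\pi(z)$ be the probability, given $z$, that the same holds for layers $2,\dots,D$. Given $z$, the law of these layers depends on neither $O$ nor $\theta$. Hence
$$\Pr(\Pi=\pi\mid O,z)=\chi_\pi(O)L_\pi(z).$$

Write $L_\pi[E]=\int L_\pi\,d\sigma_E$ and $\bar L_\pi=\int L_\pi\,d\sigma$. The subspace $E$ is uniformly distributed. If $\bar L_\pi=0$, then $L_\pi[E]=0$ almost surely, and we discard $\pi$. For the remaining transcripts,
$$2^{\ell}=L_\pi[E]/\bar L_\pi .$$
Under $P_\theta$, the posterior density of $z$ with respect to $\sigma_E$, given $(O,\pi)$, is $L_\pi/L_\pi[E]$.

Once the weights of layers $2,\dots,D$ are fixed, a transcript consistent with them is determined by the $2p$ messages of layers $0$ and $1$. Therefore
$$\sum_\pi\bar L_\pi\le2^{2pS}.\tag{8}$$

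**Step 2: the posterior is spread out in $E$.** Let $J=J(O,\pi)$ be the least integer $j\ge0$ for which the set $\{L_\pi\le2^jL_\pi[E]\}$ has posterior probability at least $1/2$. The function
$$\varphi=\min\big\{n,\ \ln_+(L_\pi/L_\pi[E])\big\}$$
satisfies the conditions of Lemma 5.2. Its posterior mean is at least $\frac{\ln2}{2}(\min\{J,n\}-1)$. After averaging over the seed and $b$ as well, we get
$$\mathbb E_{P_\theta}\min\{J,n\}\le C\Lambda.\tag{9}$$

**Step 3: $\ell$ is rarely much larger than $2J$.** Fix $\pi$ and integers $i\ge2$ and $j\ge0$. The set
$$X=\{z:L_\pi(z)\ge2^{i-2}\bar L_\pi\}$$
does not depend on $O$, and $\sigma(X)\le2^{2-i}$ by Markov's inequality.

Suppose that $O$ satisfies $\lfloor\ell\rfloor=i$ and $J=j$. The set $\{L_\pi<L_\pi[E]/4\}$ has posterior probability at most $1/4$. Hence the set
$$\big\{L_\pi[E]/4\le L_\pi\le2^jL_\pi[E]\big\}$$
has posterior probability at least $1/4$. The posterior density on it is at most $2^j$, and it is contained in $X$. Thus $\sigma_E(X\cap E)\ge2^{-j-2}$.

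By (F3) and Markov's inequality, the Haar measure of such $O$ is at most $2^{2n(j+2)}\,2^{(2-i)(n+1)}$. For each of them, the transcript $\pi$ has probability at most $2^{i+1}\bar L_\pi$. Summing over $\pi$ with (8) gives
$$P_\theta(\lfloor\ell\rfloor=i,\ J=j)\le2^{2pS+3}\,2^{n(2j+6-i)} .$$

Sum this bound over $0\le j\le n$ and $i\ge2j+9+2pS/n$. The total is at most $16(n+1)2^{-3n}$. Outside an event of this probability,
$$\min\{\ell_+,n\}\le2\min\{J,n\}+\frac{2pS}n+10 .$$
Together with (9), this proves (7).

**Step 4: the two conclusions.** We have $P_\theta(\mathcal E)\le2^kP_0(\mathcal E)+P_\theta(\ell>k)$. Part (a) follows from (7) and Markov's inequality.

For part (b), let $\bar P$ be the uniform average of $P_\theta$ over the at most $2^n$ atoms of the prior, and put $P'=(P_0+\bar P)/2$. For every atom,
$$\log_2\frac{dP_\theta}{dP'}\le1+\min\{\ell_+,n\}.$$
Hence $I(\theta;\mathcal V)\le\max_\theta\mathrm{KL}(P_\theta\|P')\le C\Lambda$. $\square$

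### A.6 Proof of Theorem 5.4

Let $d=\min\{Q,\lfloor n/\log_2n\rfloor\}$. The hypotheses give $d\ge2$ and $d\log n\ge c\min\{n,pS/n\}$. Take $\theta$ proportional to
$$(1,\ k_2/n,\ \dots,\ k_d/n,\ 0,\dots,0),$$
where the $k_i$ are independent and uniform on $\{1,\dots,n\}$. This prior has $n^{d-1}\le2^n$ atoms.

Probe the first $d$ coordinates of $\delta_0$. On a regular stack, $|\delta_{0,1}|\ge n^{-5/2}$. The ratios of the measurements to the first one then determine every $k_i$ exactly. The stack is regular with probability $1-O(1/n)$, so Fano's inequality gives $I(\theta;\mathcal V)\ge c\,d\log n$. $\square$

### A.7 Proof of Theorem 5.5

**(a)** Let $T$ be the planted set of rows. By (1), $m\rho=\sum_{i\in T}w_i$. For every mask of density $r$, we have $w_i\in[0,1]$ and $\frac1n\sum_iw_i\le\rho_{\rm act}$.

Let $T'$ be a copy of $T$ that is independent of the view. Exponential moments under sampling without replacement are at most those under sampling with replacement (Hoeffding, 1963, Theorem 4). For $\lambda>0$, this gives
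$$\ln\mathbb E\exp\Big(\lambda\sum_{i\in T'}w_i\Big)\le m\rho_{\rm act}(e^\lambda-1).$$
Put $a=\mathbb E\rho$. By (F1) and Theorem 5.3(b),
$$\lambda ma\le C\Lambda+m\rho_{\rm act}(e^\lambda-1).$$
We may assume that $a>\rho_{\rm act}$. Choosing $\lambda=\ln(a/\rho_{\rm act})$ gives
$$\frac{C\Lambda}m\ \ge\ a\ln\frac a{\rho_{\rm act}}-a+\rho_{\rm act}\ \ge\ \big(\sqrt a-\sqrt{\rho_{\rm act}}\big)^2,$$
where the last step uses $\ln s\ge2(1-s^{-1/2})$.

**(b)** The stack in part (a) is regular with probability at least $1/2$. Conditioning on regularity at most doubles $\mathbb E\rho$. Since $\Lambda/m\le3pS/(rn^2)$, the upper bound follows.

For the lower bound, the activation-only mask attains $\rho_{\rm act}$. It remains to analyze Algorithm 1. The assumption on $S$ gives $s\ge1$ and $s\ge cpS/(n\log^2(nD))$.

Fix a row $i$ with $|\delta_{0,i}|>2\eta$. It is kept with probability $\alpha$. Given this, Markov's inequality shows that at most $2s$ other rows of the support are kept, with probability at least $1/2$. CountSketch then succeeds with probability at least $1/2$. In that case, the estimate for row $i$ exceeds $\eta$ in magnitude, and no estimate outside the support does. Thus row $i$ is selected with probability at least $\alpha/4$.

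Rows with $|\delta_{0,i}|\le2\eta$ hold a fraction of at most $4n^5\eta^2\le1/2$ of the energy. Hence $\mathbb E\rho\ge\alpha/8$. The better of the two algorithms attains the stated bound. $\square$

### A.8 Proof of Theorem 5.6

Let $u=\hat{\mathbf G}x/(\|\hat{\mathbf G}\|_F\|x\|)$, and take both $u$ and the cosine to be zero if $\hat{\mathbf G}=0$. Then $\|u\|\le1$ and $\cos^2(\hat{\mathbf G},\mathbf G)=\langle\theta,u\rangle^2$.

Let $\theta'$ be an independent copy of $\theta$. Given $u$, the variable $\sqrt m\langle\theta',u\rangle$ is $1$-sub-Gaussian, so $\mathbb E\exp(m\langle\theta',u\rangle^2/4)\le\sqrt2$. By (F1) and Theorem 5.3(b),
$$\frac m4\,\mathbb E\langle\theta,u\rangle^2\le C\Lambda+\ln\sqrt2 .$$

For the converse, probe a uniformly random set $T$ of $\min\{Q,m\}$ of the known rows. Let $\hat\delta$ contain the measurements on $T$ and zeros elsewhere, and output $\hat{\mathbf G}=\hat\delta x^\top$. Write $\delta_{0,T}$ for the restriction of $\delta_0$ to $T$. Since $\|\hat\delta-\delta_{0,T}\|\le\sqrt n\,\eta\le n^{-7}\|\delta_0\|$,
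$$\cos^2(\hat{\mathbf G},\mathbf G)\ge\frac{\|\delta_{0,T}\|^2}{\|\delta_0\|^2}-4n^{-7}.$$
The first term has expectation $\min\{1,Q/m\}\ge1/n$, and the claim follows. $\square$
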